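# More Normal than Normal: Goodness-of-Fit Regularization Collapses to Three Dimensions

Claude

*Autonomous unpublished manuscript*

## Abstract

The Goodness-of-Fit Autoencoder (GoFAE) rewards an encoder for large Shapiro–Wilk or Shapiro–Francia statistics on random projections of its minibatches. We ask which latent distribution earns the largest expected reward. For every sufficiently large batch size, and in a latent space of any dimension, we prove that every maximizer is non-Gaussian and lies in an affine subspace of dimension at most three. Under a kurtosis bound, a distribution within $\varepsilon$ of the supremum has only a fraction $O(\varepsilon^{2/3})$ of its variance outside three directions. For Shapiro–Francia we find all maximizers: they are the affine images of one spherically symmetric law on a three-dimensional ball. For this statistic, both the dimension and the exponent are optimal. Consequently, a large regularization coefficient forces an ill-conditioned latent covariance, whatever the intrinsic dimension of the data.

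## 1 Introduction

A generative autoencoder needs a latent distribution that can be sampled. Palmer et al. (2023) obtain one by projecting each encoded minibatch on a random direction and rewarding a large value of a normality statistic. Because the statistic is affine invariant, the target is the class $\mathcal G$ of all Gaussians. They report two effects as the regularization coefficient $\lambda$ grows. The minibatch p-values become too large, which they read as overfitting the prior. The latent covariance becomes nearly singular, which they read as adaptation to a lower-dimensional Gaussian.

However, all Gaussians other than point masses receive the same reward, and all give exactly uniform p-values on fresh minibatches. A preference for $\mathcal G$ therefore cannot by itself explain either effect. This raises the question of what the regularizer does prefer.

Finite batches are known to displace the optimum of a loss with a fixed target. See Bellemare et al. (2017) and Fatras et al. (2020) for Wasserstein losses. For the sliced Epps–Pulley loss, Balestriero & LeCun (2025) compute the bias, and Zhao et al. (2026) show that it moves the optimum within a one-parameter family. Das & Chaudhari (2026) show that this loss penalizes rank-deficient Gaussians only weakly. The limit theory of Shapiro–Wilk (Leslie et al., 1986; del Barrio et al., 1999) holds the distribution fixed. We know of no earlier work that maximizes its expectation over all distributions, even on the line.

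**Our Contributions:** We study this variational problem and obtain the following results, all proved in the appendix.

- We give an explicit bound on the dimension of maximizers that applies at practical batch sizes (Sec. 3.1).
- For large batches, we construct the univariate law that Shapiro–Francia finds most normal. It is unique up to affine maps, and its density jumps to zero at the ends of an interval (Sec. 3.1).
- We show that such a jump can occur in all projections in dimension three but not in dimension four. This gives collapse to three dimensions, with a rate, for both statistics (Sec. 3.2).
- We derive consequences for the condition number, for higher criticism, and for training on the worst direction (Sec. 4).

## 2 Preliminaries for Goodness of Fit Maximization

**Background.** Fix a batch size $m\ge3$. Let $\mathbf c$ and $\mathbf M$ be the mean and covariance of the order statistics of $m$ independent standard normals. Define
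$$T(y)=\frac{(\sum_i a_iy_{(i)})^2}{\sum_i(y_i-\bar y)^2}\in[0,1],$$
where $\mathbf a=\mathbf M^{-1}\mathbf c/\|\mathbf M^{-1}\mathbf c\|$ for $T_{SW}$ (Shapiro & Wilk, 1965) and $\mathbf a=\mathbf c/\|\mathbf c\|$ for $T_{SF}$ (Shapiro & Francia, 1972). Statements about $T$ apply to both. We set $T=0$ on constant vectors, which does not affect non-atomic laws. Since $a_{m+1-i}=-a_i$, $T$ is invariant under nonconstant affine maps of the line.

We use the elementary bound $\max_i|c_i|\le\sqrt{2\log m}$ and two published estimates:
$$m-\|\mathbf c\|^2=\operatorname{tr}\mathbf M=O(\log\log m),\qquad \|\mathbf M^{-1}\mathbf c-2\mathbf c\|=O(1).\tag{1}$$
The first follows from the rate $\log\log m/m$ for the mean squared $L_2$-Wasserstein distance between a Gaussian sample and its law (Bobkov & Ledoux, 2019). The second is due to Leslie (1984), see also Leslie et al. (1986), and is needed only for $T_{SW}$. For either statistic, $A=\sqrt m\,\mathbf a$ therefore satisfies
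$$\|A-\mathbf c\|=O(1),\qquad \max_i|A_i|=O(\sqrt{\log m}).\tag{2}$$
Throughout, $C$ is an absolute constant that may change from line to line, subscripts indicate dependence, and $d_{W_p}$ is the $L_p$-Wasserstein distance.

**The Population Reward.** For a law $\mu$ on $\mathbb R^d$, let $\mathbf Y$ have $m$ independent rows drawn from $\mu$, and let $\mathbf u$ be an independent uniform unit vector. The GoFAE regularizer is
$$J(\mu)=\mathbb E\,T(\mathbf{Yu}).$$
Writing $\mu_{\mathbf u}$ for the projected law, we have $J(\mu)=\mathbb E_{\mathbf u}J(\mu_{\mathbf u})$. Embedding a univariate law in a line preserves $J$. Hence $J^*=\sup_\mu J(\mu)$ does not depend on $d$. We call $\varepsilon(\mu)=J^*-J(\mu)$ the *deficit*, and we call $\mu$ a *maximizer* if its deficit is zero. The common reward of the nonconstant Gaussians is denoted $J_{\mathcal G}$.

**Measuring Collapse.** If $\mu$ has a nonzero covariance with eigenvalues $\sigma_1\ge\dots\ge\sigma_d$, put
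$$\rho_k(\mu)=\sum_{j>k}\sigma_j\Big/\sum_j\sigma_j .$$
We say that $\mu$ has *kurtosis at most $K$* if the fourth central moment of every projection is finite and at most $K$ times its squared variance. Gaussians have kurtosis 3. Some such condition is needed for near-maximizers, because rare distant outliers can dominate the covariance while barely changing $J$.

A law is *isotropic* if it has mean zero and identity covariance. The next result reduces collapse to a statement about isotropic laws.

**Proposition 1.** *Let $k\ge1$. Suppose every isotropic law on $\mathbb R^{k+1}$ with kurtosis at most $K$ has deficit at least $\varepsilon_0$. Then, in every dimension, each $\mu$ with kurtosis at most $K$ satisfies $\varepsilon(\mu)\ge\varepsilon_0\,\rho_k(\mu)^{k/2}/C_k$.*

## 3 The Most Normal Distribution: From One Projection to All

### 3.1 A Univariate Perspective: Bounded Support and Hard Edges

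One distant observation lowers the statistic of its whole batch, so a maximizer has no tails. This already limits the dimension.

**Theorem 2.** *Let $\vartheta=\arcsin(\sqrt{m/(m-1)}\max_i|a_i|)$ and suppose $\sin^2\vartheta<J^*$. Put*
$$b_m=\sqrt m\,\tan\big(\vartheta+\arccos\sqrt{J^*}\big),\qquad k=\lfloor b_m^2\rfloor .$$

*(a) Every maximizer has bounded support, and its projections stay within $b_m$ standard deviations of their means. In particular, its kurtosis is at most $b_m^2$, and $J_{\mathcal G}<J^*$.*

*(b) Every $\mu$ with kurtosis at most $K$ satisfies $\varepsilon(\mu)\ge\rho_k(\mu)^{k/2}/(C_mK)$.*

*(c) The hypothesis holds for all large $m$, with $k=O(\log m)$. For $T_{SF}$ and $m=128$, it holds with $k\le42$.*

To replace $O(\log m)$ by three, we need the shape of the optimum near the ends of its support. From now on, $m_0$ is a sufficiently large absolute constant.

**Theorem 3.** *For $m\ge m_0$ there is a symmetric law $P_*$ on $\mathbb R$, with variance one and a $(2m\log m)$-Lipschitz quantile function, such that every isotropic law $P$ on $\mathbb R$ with kurtosis at most $m$ satisfies*
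$$\varepsilon(P)\ge\frac{d_{W_2}(P,P_*)^4}{C\log^4m}-e^{-\sqrt m}.\tag{3}$$
*For $T_{SF}$, the maximizers among all laws on $\mathbb R$ are exactly the nonconstant affine images of $P_*$. In this case $P_*$ is supported on an interval $[-b,b]$, and its density is continuously differentiable, decreasing in $|x|$, and strictly positive on that closed interval.*

### 3.2 A Multivariate Perspective: Why Three Dimensions

Almost every projection of a maximizer must itself be a maximizer. By Archimedes' theorem, the uniform law on a sphere in $\mathbb R^3$ projects to a uniform law on an interval, so jumps at the edges are possible in dimension three. In $\mathbb R^4$, a spherical cap of height $h$ has mass of order $h^{3/2}$, which is too small. For spherically symmetric laws this restriction is classical (see Eaton, 1981). We need a quantitative form that does not assume spherical symmetry.

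**Proposition 4.** *Let $P$ be a symmetric law with variance one and a $\Lambda$-Lipschitz quantile function. Every law $\mu$ on $\mathbb R^4$ with finite mean satisfies $\mathbb E_{\mathbf u}\,d_{W_1}(\mu_{\mathbf u},P)\ge\Lambda^{-5}/C$.*

Combining this with Theorem 3 and Proposition 1 gives the main result.

**Theorem 5.** *Let $m\ge m_0$, and let $T$ be $T_{SW}$ or $T_{SF}$. In every dimension, each $\mu$ with kurtosis at most $m$ satisfies*
$$\varepsilon(\mu)\ge m^{-21}\rho_3(\mu)^{3/2}.$$
*With no moment assumption, every maximizer is supported on an affine subspace of dimension at most three.*

For Shapiro–Francia, neither the dimension nor the exponent $3/2$ can be improved.

**Theorem 6.** *Let $m\ge m_0$ and $T=T_{SF}$.*

*(a) There is a bounded, isotropic, spherically symmetric random vector $Y_*\in\mathbb R^3$ such that the maximizers on $\mathbb R^d$ are exactly the laws of $\mathbf b+\mathbf LY_*$, with $\mathbf b\in\mathbb R^d$ and $\mathbf 0\ne\mathbf L\in\mathbb R^{d\times3}$. The law of $Y_*$ puts positive mass on the sphere bounding its support.*

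*(b) There are laws on $\mathbb R^4$ with kurtosis at most $m$ and arbitrarily small $\rho_3>0$ whose deficit is at most $C_m\rho_3^{3/2}\log(1/\rho_3)$.*

## 4 Consequences for the Goodness of Fit Autoencoder

**Degeneracy.** Let the data $X$ be a non-atomic random vector with $V=\mathbb E\|X-\mathbb EX\|^2<\infty$. The population loss of an encoder $F$ and a decoder $G$ is
$$\mathbb E\|X-G(F(X))\|^2-\lambda J(F_\#\mathbb P_X).$$

**Corollary 7.** *If $(F,G)$ is within $1$ of the infimum of this loss over measurable maps, then $\mu=F_\#\mathbb P_X$ has deficit at most $(V+1)/\lambda$. If also $m\ge m_0$, $d\ge4$, and $\mu$ has kurtosis at most $m$, then its condition number satisfies*
$$\frac{\sigma_1}{\sigma_d}\ge\frac14\Big(\frac{\lambda}{m^{21}(V+1)}\Big)^{2/3}.$$

This holds even for standard Gaussian data in $\mathbb R^d$, where the identity map reconstructs perfectly and matches the prior exactly. By Theorem 2, the condition number also diverges with $\lambda$, under bounded kurtosis, for $T_{SF}$ with $m=128$ and $d=64$.

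**Higher Criticism.** Palmer et al. choose $\lambda$ by testing the minibatch p-values for uniformity. If the p-values are exactly uniform, then $T(\mathbf{Yu})$ has its null distribution, so $J(\mu)=J_{\mathcal G}$. Under the hypothesis of Theorem 2, this is less than $J^*$. Thus no distribution is ideal for both the regularizer and the selection rule.

**The Worst Direction.** Palmer et al. also train on the smallest statistic over a uniformly random orthonormal basis, with reward $J_{\min}(\mu)=\mathbb E\min_jT(\mathbf{Yu}_j)$. This rule collapses further.

**Proposition 8.** *We have $J_{\min}\le J$ and $\sup J_{\min}=J^*$. For $m\ge m_0$, every maximizer of $J_{\min}$ is supported on a line.*

## 5 Conclusion

At large batch sizes, correlation tests of normality prefer a bounded latent distribution of dimension at most three to any Gaussian. This gives one mechanism for both inflated p-values and degenerate covariances.

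Several points remain open. We have not computed $m_0$, and at $m=128$ we prove only the bound 42, for $T_{SF}$. For $T_{SW}$ we prove collapse, but not that the supremum or dimension three is attained. Our constants are too crude to predict the size of the effect at the values of $\lambda$ used in practice. Tests based on distribution functions or characteristic functions are not covered.

## A Proofs

### A.1 Proof of Proposition 1

We may assume $\mu$ is centered and $\rho_k(\mu)>0$. Let $\Sigma$ be its covariance.

First let $d=k+1$, so that $\mu$ is the image of an isotropic law under $\Sigma^{1/2}$. Relative to the uniform law, the direction $v$ of $\Sigma^{1/2}\mathbf u$ has the angular Gaussian density (Tyler, 1987)
$$(\det\Sigma)^{-1/2}(v^T\Sigma^{-1}v)^{-(k+1)/2}\ge(\sigma_{k+1}/\sigma_1)^{k/2}.$$
Deficits of projections are nonnegative and scale invariant, so $\varepsilon(\mu)\ge\varepsilon_0(\sigma_{k+1}/\sigma_1)^{k/2}$.

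For general $d$, let $\mathbf Z$ be a standard Gaussian $d\times(k+1)$ matrix. For each $v\ne0$, the direction of $\mathbf Zv$ is uniform. Hence $\varepsilon(\mu)$ is the expected deficit of the image of $\mu$ under $\mathbf Z^T$. This image has kurtosis at most $K$ and covariance $S=\mathbf Z^T\Sigma\mathbf Z$.

The number $1/(S^{-1})_{ii}$ is the squared distance from column $i$ of $\Sigma^{1/2}\mathbf Z$ to the span of the other $k$ columns. Given those columns, it is a nonnegative Gaussian quadratic form with mean at least $\sum_{j>k}\sigma_j$. Any such form $q$ of mean one satisfies
$$\mathbb P(q\le z)\le e\,\mathbb Ee^{-q/z}\le e(1+2/z)^{-1/2}\le2\sqrt z.$$
Take $z=(4k+4)^{-2}$. By a union bound, $\operatorname{tr}S^{-1}\le C_k/\sum_{j>k}\sigma_j$ with probability at least $1/2$. By Markov's inequality, $\operatorname{tr}S\le4(k+1)\operatorname{tr}\Sigma$ with probability at least $3/4$. When both hold, the ratio of the smallest to the largest eigenvalue of $S$ is at least $\rho_k(\mu)/C_k$, and the first case applies. ∎

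### A.2 Proof of Theorem 2

For a law $P$ on $\mathbb R$, let $\Psi(x)=\mathbb E\,T(x,X_2,\dots,X_m)$ with $X_i\sim P$ independent. We first show that
$$\varepsilon(P)\ge\tfrac18h^2\,P\{\Psi\le J(P)-h\},\qquad 0<h\le1.\tag{S1}$$
Let $E$ be the set in braces, $p=P(E)$, and $\pi=-\frac h{4m}(\mathbf 1_E-p)P$. The total variation norm of $\pi$ is at most $hp/(2m)$, and $P+z\pi$ is a probability law for $0\le z\le1$. The polynomial $z\mapsto J(P+z\pi)$ has derivative $m\int\Psi\,d\pi\ge h^2p/4$ at zero. Its second derivative is at most $h^2p^2/4$ in absolute value on $[0,1]$. Taking $z=1$ gives (S1).

Next, if $P$ is isotropic, then
$$\sin\big(\arctan(|x|/\sqrt m)-\vartheta\big)\le\sqrt{1-\Psi(x)}.\tag{S2}$$
To see this, let $f$ be the unit vector proportional to $(m-1,-1,\dots,-1)$. Every permutation $\mathbf a'$ of $\mathbf a$ has $|f^T\mathbf a'|\le\sin\vartheta$. The 1-Lipschitz function
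$$v\mapsto|f^Tv|\cos\vartheta-\|v-ff^Tv\|\sin\vartheta$$
is therefore nonpositive on the line through $\mathbf a'$. Evaluate it at the centered sample $v$, whose distance from one such line is $\|v\|\sqrt{1-T}$. With $\bar X$ the mean of $X_2,\dots,X_m$,
$$f^Tv=\sqrt{1-1/m}\,(x-\bar X),\qquad\|v-ff^Tv\|^2=\sum_{i\ge2}(X_i-\bar X)^2 .$$
Thus $\mathbb E|f^Tv|\ge\sqrt{1-1/m}\,|x|$, $\mathbb E\|v-ff^Tv\|\le\sqrt{m-1}$, and $\mathbb E\|v\|^2\le(1-1/m)(x^2+m)$. Taking expectations and using Cauchy–Schwarz,
$$|x|\cos\vartheta-\sqrt m\sin\vartheta\le\sqrt{x^2+m}\sqrt{1-\Psi(x)},$$
which is (S2).

(a) For a univariate maximizer, (S1) gives $\Psi\ge J^*$ almost surely. By dominated convergence, $\Psi(x)\to ma_m^2/(m-1)<J^*$ as $|x|\to\infty$, so the support is bounded. After standardizing, (S2) confines it to $[-b_m,b_m]$.

For a maximizer on $\mathbb R^d$, this applies to almost every projection. A basis of such directions shows that its support is bounded, and the bound extends to all directions by continuity.

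(b) Note that $b_m\ge\sqrt m\sin\vartheta\ge1$. Fix $b_m<b'<b''<\sqrt{k+1}$. By (S2), there is $h=h(m)>0$ such that $\Psi(x)\le J^*-2h$ whenever $P$ is isotropic and $|x|\ge b'$. Either $\varepsilon(P)\ge h$, or all such $x$ belong to the set in (S1). In both cases,
$$\varepsilon(P)\ge h^2P\{|x|\ge b'\}/8.$$
An isotropic $Y\in\mathbb R^{k+1}$ with kurtosis at most $K$ has $\mathbb E\|Y\|^4\le K(k+1)^2$. The Paley–Zygmund inequality gives $\mathbb P(\|Y\|\ge b'')\ge1/(C_mK)$, and hence $\mathbb P(|Y^T\mathbf u|\ge b')\ge1/(C_mK)$. Its law therefore has deficit at least $1/(C_mK)$. Apply Proposition 1.

(c) Cauchy–Schwarz gives $J^*\ge J_{\mathcal G}\ge(\mathbf a^T\mathbf c)^2/(m-1)$. Since $2A^T\mathbf c=m+\|\mathbf c\|^2-\|A-\mathbf c\|^2$, (1) and (2) give $1-J^*=O(\log\log m/m)$ and $\vartheta=O(\sqrt{\log m/m})$. This proves the first claim.

Summing the expected pairwise distances in a normal sample gives $\sum_i(2i-m-1)c_i=m(m-1)/\sqrt\pi$. By Cauchy–Schwarz,
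$$\|\mathbf c\|^2\ge\frac{3m(m-1)}{\pi(m+1)},$$
which exceeds $120.33$ at $m=128$. For $T_{SF}$, it follows that $\arccos\sqrt{J^*}<0.2313$. Since $c_m^2\le2\log128$, also $\vartheta<0.2893$. Hence $b_m^2<128\tan^2(0.521)<43$. ∎

### A.3 Proof of Theorem 3

We construct a critical quantile function by a fixed-point argument, and then compare it with every competitor. The iteration resembles the alternating conditional expectations of Breiman & Friedman (1985).

**Notation.** We take $m$ large and write $L=\log m$. The symbol $\tilde O$ hides a fixed power of $L$. For functions on $[0,1]$, $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to Lebesgue measure, and *odd* means odd about $1/2$. For $x,y\in\mathbb R^m$, put
$$(x,y)=\frac1m\sum_i(x_i-\bar x)(y_i-\bar y),\qquad|x|=(x,x)^{1/2}.$$
Let $U_1,\dots,U_m$ be independent uniforms with ranks $R_i$, and let $\mathbf A=(A_{R_i})_i$, so that $|\mathbf A|=1$. If $H$ is nondecreasing and $y=(H(U_i))_i$ is nonconstant, then $T(y)=(\mathbf A,y)^2/|y|^2$. We write $J(H)=\mathbb E\,T(y)$.

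For $1\le j\le4$, let $\mathbb E_j$ denote expectation with $U_1=\dots=U_j=t$ held fixed. Let $N\sim\mathrm{Bin}(m-j,t)$ count the other variables below $t$. Write $\Delta$ for the forward difference, and set
$$B(t)=\mathbb E_1c_{N+1},\qquad B_A(t)=\mathbb E_1A_{N+1},\qquad\omega(t)=\frac1{t(1-t)+1/m}.$$
The function $B$ is odd and increasing. With $q$ the standard normal quantile function,
$$1\ge\|B\|_2\ge\langle B,q\rangle=\|\mathbf c\|^2/m=1-\tilde O(1/m).$$
Jensen's inequality and (2) give $\|B_A-B\|_2=O(m^{-1/2})$.

**Lemma S1.** *For $1\le l\le3$, $1\le r\le j-l$ and fixed $p$,*
$$(\mathbb E_j|m^l\Delta^lc_{N+r}|^p)^{1/p}\le C_p\,\omega^l,\qquad|B^{(l)}|\le C\omega^l.$$
*For $l=1,3$, we also have $B^{(l)}\ge\omega^l/(C\sqrt L)$.*

*Proof.* We have $\Delta c_i=\int_0^1q'(v)\binom mi v^i(1-v)^{m-i}dv$. Iterating gives the Bernstein–Durrmeyer identity (cf. Derriennic, 1981)
$$\Delta^lc_i=\frac{m!}{(m+l)!}\,\mathbb E\,q^{(l)}(W),\qquad W\sim\mathrm{Beta}(i+l,\,m+1-i).$$
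Put $v_*=\min(v,1-v)$. Mills' ratio and the identities $q''=q(q')^2$ and $q'''=(1+2q^2)(q')^3$ show that $|q^{(l)}(v)|\le Cv_*^{-l}$. For $l=1,3$, they also show that $q^{(l)}(v)\asymp v_*^{-l}/(1+|q(v)|)$, and that $q^{(l)}$ decreases in $v_*$.

The negative moments of the beta law now give
$$|\Delta^lc_i|\le C\big(i^{-l}+(m+1-l-i)^{-l}\big).$$
The first bound follows by applying $\mathbb E(1+\mathrm{Bin}(n,t))^{-p}\le C_p(1+nt)^{-p}$ to $N$ and $m-j-N$. The second follows from
$$B^{(l)}=\frac{(m-1)!}{(m-1-l)!}\,\mathbb E_{l+1}\Delta^lc_{N+1}.$$
For the lower bound, assume $t\le1/2$ by symmetry. With $i=N+1$ we have $\mathbb EW\le t+4/m$, so $W\le2t+8/m$ with probability at least $1/2$. Thus $B^{(l)}(t)\ge q^{(l)}(\min(1/2,2t+8/m))/C$, which suffices. ∎

**Candidates.** Let $\mathcal K$ consist of the odd, nondecreasing functions $Q$ with
$$\langle Q-B,B\rangle=0,\quad\|Q-B\|_2\le m^{-1/4},\quad\|Q\|_\infty\le L,\quad\operatorname{Lip}Q\le mL.$$
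For $T_{SF}$, we further require that $Q''$ be Lipschitz and that
$$|Q^{(l)}-B^{(l)}|\le m^{-1/4}\omega^l\quad\text{a.e.},\qquad l=1,2,3.\tag{S3}$$
By Lemma S1, (S3) implies $Q'\ge1/m$ and $Q'''>0$ a.e. In both cases $\mathcal K$ is convex, compact in the uniform norm, and contains $B$.

For $Q\in\mathcal K$, define
$$x=(Q(U_i))_i,\quad s=|x|,\quad\ell=(\mathbf A,x),\quad\beta=\ell/s^2,\quad e=\mathbf A-\beta(x-\bar x\mathbf 1).$$
When $s>0$, we have $(e,x)=0$, $|e|^2=1-T(x)$ and $|\beta|\le1/s$.

For $T_{SF}$ put $\chi=1$. For $T_{SW}$ let $\chi\in[0,1]$ be a fixed smooth function of $s^2$, equal to $0$ for $s^2\le1/10$ and to $1$ for $s^2\ge1/5$. Products with $\chi$ are read as zero where $\chi=0$. Define $\Gamma_Q(t)=\mathbb E_1[\chi\beta e_1]$. This function is odd, and exchangeability gives
$$\langle\Gamma_Q,H\rangle=\mathbb E[\chi\beta\,(e,H(U))],\qquad\langle\Gamma_Q,Q\rangle=0.\tag{S4}$$

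**Lemma S2.** *There is $Q\in\mathcal K$ such that $\langle\Gamma_Q,H\rangle\le0$ for all nondecreasing $H\in L^2$. For $T_{SF}$, $\Gamma_Q=0$. Moreover,*
$$\mathbb E(1-\chi)\le e^{-\sqrt m},\qquad\sup_t\mathbb E_1[\chi s^{-2}]\le C,\qquad\sup_t\mathbb E_1[\chi|e|(1+s^{-2})]=\tilde O(m^{-1/4}).\tag{S5}$$

*Proof.* All estimates below are uniform in $t$ and $Q\in\mathcal K$.

*Step 1: concentration.* Let $\xi=(\bar x,\overline{x^2},\ell)$ and $\xi_0=(0,1,1)$. By the definition of $\mathcal K$,
$$\mathbb E\xi=(0,\|Q\|_2^2,\langle B_A,Q\rangle)=\xi_0+\tilde O(m^{-1/2}).$$
Changing one $U_i$ changes $\xi$ by $\tilde O(1/m)$, since sorting is a contraction in $\ell^1$. In particular, fixing $j\le4$ variables moves $\xi$ by $\tilde O(1/m)$. McDiarmid's inequality gives
$$\mathbb E_j\|\xi-\xi_0\|^2=\tilde O(1/m),\qquad\mathbb P_j(\|\xi-\xi_0\|>1/10)\le e^{-\sqrt m}.$$
Outside this exceptional event, $s^2>1/2$.

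For $T_{SF}$, the bound $Q'\ge1/m$ gives
$$s\ge m^{-2}\max_{i>j}|U_i-t|,\tag{S6}$$
and this maximum is at most $z$ with probability at most $(2z)^{m-4}$. So $\mathbb E_js^{-2p}\le m^{O(p)}$ for fixed $p$. Cauchy–Schwarz on the exceptional event improves this to $\mathbb E_js^{-p}\le C_p$. For $T_{SW}$, negative powers of $s$ are bounded on the support of $\chi$. Since $|e|^2\le C\|\xi-\xi_0\|$, (S5) follows.

*Step 2: the remainder.* Regard $f_1=\chi\beta-1$, $f_2=1-\chi\beta^2$ and $f_3=\chi\beta^2\bar x$ as functions of $\xi$. Then
$$\widehat Q:=Q+\Gamma_Q=B_A+\mathcal R,\qquad\mathcal R=\mathbb E_1[f_1A_{N+1}]+Q\,\mathbb E_1f_2+\mathbb E_1f_3 .$$
Each $f_i$ vanishes at $\xi_0$. By Step 1, its $L^2(\mathbb P_j)$ norm is $\tilde O(m^{-1/2})$, and its partial derivatives of order at most three have bounded $L^2(\mathbb P_j)$ norms. In particular, $\|\mathcal R\|_\infty=\tilde O(m^{-1/2})$.

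To differentiate in $t$, we use
$$\frac d{dt}\mathbb E_j[f(\xi)g(N)]=\frac{Q'}m\,\mathbb E_j\Big[\nabla f(\xi)\cdot\Big(j,\,2jQ,\,\sum_{r=1}^jA_{N+r}\Big)g(N)\Big]+(m-j)\,\mathbb E_{j+1}[f(\xi)\Delta g(N)].$$
Indeed, for fixed distinct values of the free variables, $f(\xi)$ is Lipschitz in $t$, while $g(N)$ jumps by $\Delta g$ when $t$ crosses one of them. Integrating in $t$ and taking expectations proves the formula almost everywhere. Step 1 justifies the use of Fubini's theorem.

Apply this formula repeatedly, together with the product rule for $\Delta$. For $k\le3$, it expresses $\mathcal R^{(k)}$ as a combination, with boundedly many bounded coefficients, of terms
$$m^{-h}\prod_\alpha Q^{(k_\alpha)}(t)\ \mathbb E_j\Big[\partial^hf_i(\xi)\prod_\nu m^{l_\nu}\Delta^{l_\nu}A_{N+r_\nu}\Big].$$
Here $\partial^h$ is a partial derivative of order $h\le k$, $j\le k+1$, $1\le r_\nu\le j-l_\nu$, and $\sum k_\alpha+\sum l_\nu=k$. Orders zero are allowed. Each term has a small factor: $f_i$ if $h=0$, and $m^{-h}$ otherwise.

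For $T_{SF}$ we have $A=(1+\tilde O(1/m))\mathbf c$. Hölder's inequality, Lemma S1 and (S3) therefore give
$$|\widehat Q^{(k)}-B^{(k)}|\le\tilde O(m^{-1/2})\,\omega^k,\qquad k=1,2,3.\tag{S7}$$
For $T_{SW}$ we use only $k=1$, where $|Q'|$ and $m|\Delta A|$ are $\tilde O(m)$. This gives $\operatorname{Lip}\mathcal R=\tilde O(\sqrt m)$. In both cases,
$$\|\widehat Q-B\|_2=\tilde O(m^{-1/2}),\qquad\|\widehat Q\|_\infty\le C\sqrt L,\qquad\operatorname{Lip}\widehat Q\le Cm\sqrt L.\tag{S8}$$

*Step 3: the fixed point.* Let $\Pi$ be the $L^2$ projection on the cone of nondecreasing functions. The function $\Pi\widehat Q$ is the derivative of the greatest convex minorant of the primitive of $\widehat Q$. It equals $\widehat Q$ at interior contact points and is constant between them. Thus $\Pi$ increases neither the uniform norm nor the Lipschitz constant. It also preserves oddness and does not increase the distance to $B$. For $T_{SF}$, (S7) shows that $\widehat Q$ is increasing, so $\Pi\widehat Q=\widehat Q$.

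Put $\kappa=\|B\|_2^2/\langle\Pi\widehat Q,B\rangle=1+\tilde O(m^{-1/2})$. By (S7) and (S8), the map $Q\mapsto\kappa\,\Pi\widehat Q$ sends $\mathcal K$ into itself. The uniform and $L^2$ topologies agree on $\mathcal K$, so the map is continuous by dominated convergence, using (S6) for $T_{SF}$. Schauder's theorem provides a fixed point $Q$.

Projection on a cone satisfies $\langle\widehat Q-\Pi\widehat Q,\Pi\widehat Q\rangle=0$. With $\Pi\widehat Q=Q/\kappa$ and (S4), this forces $\kappa=1$. Hence $\Gamma_Q=\widehat Q-\Pi\widehat Q$. This has nonpositive inner product with the cone, and it vanishes for $T_{SF}$. ∎

**Comparison with a competitor.** Fix this $Q$. Let $H:(0,1)\to\mathbb R$ be any nondecreasing function, and put $y=H(U)$ and $\eta=y-x$. Let $\theta\in[0,\pi/2]$ be the angle between the centered vectors $x$ and $y$, with $\theta=\pi/2$ if either is constant. Define
$$\Theta(H)=\mathbb E[\chi\sin^2\theta],\qquad D(H)=\int_0^1\min\big((H-Q)^2,m\big),\qquad D_*(H)=\inf_{\alpha\in\mathbb R,\ \gamma>0}D(\alpha+\gamma H).$$
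By dominated convergence, allowing $\gamma=0$ does not change the infimum. In particular, $D_*(H)\le\|Q\|_2^2\le2$.

**Lemma S3.** *Let $\tilde y$ be $y$ with its entries clipped to $[-2\sqrt m,2\sqrt m]$, and let $\delta=\frac1m\sum_i\min(\eta_i^2,m)$. If $s>0$, then*
$$\big|T(y)-T(x)+\sin^2\theta-2\beta(e,\tilde y)\big|\le C|e|(1+s^{-2})\,\delta .$$

*Proof.* Put $r=\ell/s$ and $\zeta=(e,y)/|y|$, with $\zeta=0$ for constant $y$. Then $r^2=T(x)=1-|e|^2$, $|\zeta|\le|e|\sin\theta$, and $T(y)=(r\cos\theta+\zeta)^2$. Hence
$$T(y)-T(x)+\sin^2\theta=|e|^2\sin^2\theta+\zeta^2+2r\zeta\cos\theta.\tag{S9}$$

Suppose first that $\delta\ge\frac14\min(1,s^2)$, so that $(1+s^{-2})\delta\ge1/4$. The right side of (S9) is at most $4|e|$ in absolute value. Also $|\tilde y_i-x_i|\le\min(|\eta_i|,3\sqrt m)$, so
$$|\beta(e,\tilde y)|=|\beta(e,\tilde y-x)|\le3|e|\sqrt\delta/s\le3|e|(1+\delta/s^2).$$
This proves the claim in the first case.

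Otherwise, $\tilde y=y$ and $|\eta|^2\le\delta\le s^2/4$. Since $\sin\theta\le|\eta|/s$, the first two terms on the right of (S9) sum to at most $2|e|\delta/s^2$. For the third,
$$|r\zeta\cos\theta-\beta(e,y)|=|\beta(e,\eta)|\,\frac{|(\eta,y)|}{|y|^2}\le\frac{2|e|\,|\eta|^2}{s^2}.\qquad∎$$

The next lemma turns good affine fits on individual batches into one affine fit for the whole distribution.

**Lemma S4.** *We have $D_*(H)\le CL^4\Theta(H)$. If $\Theta(H)=0$, then $H$ is a.e. an increasing affine function of $Q$.*

*Proof.* Let $I=\{1,\dots,\lfloor m/2\rfloor\}$, and let $\mathcal E$ be the event that $(x_i)_{i\in I}$ has empirical variance at least $1/2$. Chebyshev's inequality gives $\mathbb P(\mathcal E)\ge1/2$. On $\mathcal E$ we have $s^2\ge1/5$, so $\chi=1$. Write $\mathrm{rms}$ and $\mathrm{rms}_I$ for the root mean square over all indices and over $I$, so that $\mathrm{rms}_I\le2\,\mathrm{rms}$.

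Let $\hat x$ be the least squares fit of $x$ by an affine function of $y$. Let $\hat x^I=\alpha_I+\gamma_Iy\in\mathbb R^m$ be the fit whose coefficients are computed from $I$ alone, with $\gamma_I=0$ if $y$ is constant on $I$. Since $x$ and $y$ are similarly ordered, $\gamma_I\ge0$. Put $r=\mathrm{rms}(x-\hat x)\le L\sin\theta$.

Suppose $\mathcal E$ holds and $r\le1/10$. Then $\hat x$ has standard deviation at least $1/2$ on $I$. In particular it is nonconstant, so $\hat x^I-\hat x=p_0+p_1\hat x$ for some scalars $p_0,p_1$. On $I$, this vector is an orthogonal projection of $x-\hat x$, so its $\mathrm{rms}_I$ is at most $2r$. Hence $|p_1|\le4r$. Since $\mathrm{rms}(\hat x)\le L$, also $|p_0|\le CLr$, and thus $\mathrm{rms}(x-\hat x^I)\le CLr$. Including the trivial case $r>1/10$, we have on $\mathcal E$
$$\min\big(1,\mathrm{rms}(x-\hat x^I)^2\big)\le CL^4\sin^2\theta.$$

Fix a value of $(U_i)_{i\in I}$ in $\mathcal E$ for which the conditional mean of $\sin^2\theta$ is at most $2\Theta(H)$. The variables $w_i=\min(1,(x_i-\hat x_i^I)^2/m)$, $i\notin I$, are now independent with mean $D_I/m$, where $D_I=D(\alpha_I+\gamma_IH)$. Since $1-\prod(1-w_i)\le\min(1,\sum w_i)$, taking conditional expectations gives
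$$1-e^{-D_I/2}\le CL^4\Theta(H).$$
As $D_*(H)\le\min(D_I,2)$, the left side is at least $D_*(H)/4$. If $\Theta(H)=0$, then $Q=\alpha_I+\gamma_IH$ a.e., and $\gamma_I>0$ because $Q$ is nonconstant. ∎

**Completing the proof.** Multiply Lemma S3 by $\chi$ and take expectations. The clipped version of $H$ is bounded and nondecreasing, so $\mathbb E[\chi\beta(e,\tilde y)]\le0$ by (S4) and Lemma S2. By exchangeability and (S5), the error is $\tilde O(m^{-1/4})D(H)$. Therefore
$$J(Q)-J(H)\ge\Theta(H)-\tilde O(m^{-1/4})D(H)-\mathbb E(1-\chi).$$
Increasing affine changes of $H$ preserve $J(H)$ and $\Theta(H)$, so we may replace $D$ by $D_*$. Lemma S4 then gives
$$J(Q)-J(H)\ge\tfrac12\Theta(H)-\mathbb E(1-\chi).\tag{S10}$$

Let $P_*$ have quantile function $Q_*=Q/\|Q\|_2$. It is symmetric, and $Q_*$ is $2mL$-Lipschitz.

For $T_{SF}$ we have $\chi=1$, so (S10) and Lemma S4 identify all maximizers. Moreover $Q'>0$, $Q''(1/2)=0$ and $Q'''>0$ a.e. The density of $P_*$ equals $1/Q_*'(t)$ at $Q_*(t)$, so it has the stated properties.

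It remains to prove (3). Since $J^*\ge J(Q)$, by (S10), (S5) and Lemma S4 it suffices to show that
$$\|H-Q_*\|_2^4\le CD_*(H)\qquad\text{if }\textstyle\int H=0,\ \int H^2=1,\ \int H^4\le m.$$
For $\gamma>0$, put $g=\alpha+\gamma H-Q$ and $D=D(\alpha+\gamma H)$. Since $\|\alpha+\gamma H\|_4\le2m^{1/4}\|\alpha+\gamma H\|_2$, we have $\|g\|_4\le Cm^{1/4}(1+\|g\|_2)$. The set $\{g^2>m\}$ has measure at most $D/m$. Hence
$$\|g\|_2^2\le D+\sqrt{D/m}\,\|g\|_4^2\le D+C\sqrt D\,(1+\|g\|_2^2).$$
If $D$ is below a small absolute constant, this gives $\|g\|_2^4\le CD$, and
$$\|H-Q_*\|_2\le2\|\gamma H-Q\|_2/\|Q\|_2\le C\|g\|_2.$$
Otherwise, use $\|H-Q_*\|_2\le2$. Taking the infimum over $\alpha$ and $\gamma$ finishes the proof. ∎

### A.4 Proof of Proposition 4

Let $b\ge1$ be the right endpoint of the support of $P$, so that $\Lambda\ge2$. Put $W=\mathbb E_{\mathbf u}d_{W_1}(\mu_{\mathbf u},P)$. A coordinate of a uniform unit vector in $\mathbb R^4$ has density $\frac2\pi\sqrt{1-v^2}$. Hence, for $r,z>0$,
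$$g(r,z):=\mathbb E(ru_1-z)_+\asymp r^{-3/2}(r-z)_+^{5/2}.$$
Let $0<h\le1/2$. Since $g(r,b-h)$ vanishes for $r\le1/2$,
$$g(r,b-h)\le Cg(r,b)+Ch^{5/2}\qquad\text{for all }r\ge0.$$
For $Y\sim\mu$, the quantity $\mathbb Eg(\|Y\|,z)=\mathbb E(Y^T\mathbf u-z)_+$ differs from $\int(x-z)_+dP$ by at most $W$. This integral is zero at $z=b$. By the Lipschitz assumption, it is at least $h^2/(2\Lambda)$ at $z=b-h$. Therefore
$$\frac{h^2}{2\Lambda}\le CW+Ch^{5/2}.$$
Take $h$ to be a small absolute multiple of $\Lambda^{-2}$. ∎

### A.5 Proof of Theorem 5

Let $\nu$ be an isotropic law on $\mathbb R^4$ with kurtosis at most $m$. Apply (3) to each projection and average. By $d_{W_2}\ge d_{W_1}$, Jensen's inequality, and Proposition 4 with $\Lambda=2m\log m$,
$$\varepsilon(\nu)\ge\frac1{Cm^{20}\log^{24}m}-e^{-\sqrt m}.$$
For large $m$, Proposition 1 with $k=3$ gives the stated inequality.

By Theorem 2, a maximizer has kurtosis $O(\log m)\le m$. The inequality then forces $\rho_3=0$. ∎

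### A.6 Proof of Theorem 6

(a) Let $p$ be the density of $P_*$. We use Khinchin's representation of a unimodal law as a mixture of uniforms. Let $R$ have density $-2rp'(r)$ on $(0,b)$ and an atom of mass $2bp(b)>0$ at $b$. Integration by parts shows that the total mass is one. Let $Y_*$ be $R$ times an independent uniform unit vector in $\mathbb R^3$. Given $R$, each projection of $Y_*$ is uniform on $[-R,R]$, so its unconditional density at $x\in(-b,b)$ is
$$p(b)-\int_{|x|}^bp'(r)\,dr=p(x).$$
If $\mathbf L\ne\mathbf 0$, almost every projection of $\mathbf b+\mathbf LY_*$ is thus a nonconstant affine image of $P_*$. So its law is a maximizer.

Conversely, by Theorems 2 and 5, a maximizer is the law of $\mathbf b+\mathbf L_0Y_0$, where $Y_0$ is isotropic in $\mathbb R^r$, $1\le r\le3$, and $\mathbf L_0$ is injective. The direction of $\mathbf L_0^T\mathbf u$ has a positive density. Almost every projection of $Y_0$ is therefore a standardized maximizer, and has law $P_*$ by Theorem 3. By continuity of characteristic functions, $Y_0$ is distributed as the first $r$ coordinates of $Y_*$.

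(b) Here $\Gamma_Q=0$ and $\chi=1$. Lemma S3, (S5) and $\sin\theta\le|\eta|/s$ give $J^*-J(H)\le C\|H-Q\|_2^2$. After rescaling,
$$\varepsilon(P)\le C\,d_{W_2}(P,P_*)^2 .$$

Let $X\sim P_*$, let $S$ be an independent uniform sign, and let $Q_h$ be the quantile function of $X+hS$ for small $h>0$. Then $|Q_h-Q_*|\le h$ everywhere. Since $p$ is Lipschitz on $[-b,b]$, the two distribution functions differ by at most $C_mh^2$ on $[-b+h,b-h]$. Since $Q_*$ is Lipschitz, $|Q_h-Q_*|\le C_mh^2$ wherever $|Q_*|\le b-2h$. The remaining set has measure at most $C_mh$. Thus, for all $h\geq0$, the law of $X+hS$ has deficit at most $C_m\min(1,h^3)$.

Now take the law of $(Y_*,\sigma S)$, with $S$ independent of $Y_*$ and $0<\sigma<1/2$. It has $\rho_3=\sigma^2/(3+\sigma^2)$ and kurtosis at most $\max(3,b^2)\le m$. Its projection on $\mathbf u$ is distributed as a multiple of $X+hS$, where $h\le\sigma/v$ and $v=\sqrt{1-u_4^2}$. Since $\mathbb P(v\le z)\le Cz^3$, its deficit is at most
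$$C_m\,\mathbb E\min(1,\sigma^3/v^3)\le C_m\sigma^3\log(1/\sigma).\qquad∎$$

### A.7 Proof of Corollary 7

Every law on $\mathbb R^d$ is a pushforward of the non-atomic law $\mathbb P_X$. Using the constant decoder $\mathbb EX$, the infimum of the loss is therefore at most $V-\lambda J^*$. Since the reconstruction error is nonnegative, $\lambda\varepsilon(\mu)\le V+1$. Combine Theorem 5 with
$$\rho_3(\mu)\ge\frac{(d-3)\sigma_d}{d\,\sigma_1}\ge\frac{\sigma_d}{4\sigma_1}.\qquad∎$$

### A.8 Proof of Proposition 8

Each $\mathbf u_j$ is uniform, so $J_{\min}\le J$, with equality for laws on a line. Hence $\sup J_{\min}=J^*$. At a maximizer of $J_{\min}$, all the $T(\mathbf{Yu}_j)$ must agree almost surely. By continuity, $T(\mathbf{Yu}_1)=T(\mathbf{Yu}_2)$ for every batch of support points and every orthonormal pair giving nonconstant projections.

Suppose the support contains the vertices of a nondegenerate triangle. Form a batch containing the endpoints of a longest side $\lfloor(m-1)/2\rfloor$ and $\lceil(m-1)/2\rceil$ times, and the third vertex once. Take $\mathbf u_2$ along that side, and $\mathbf u_1$ perpendicular to it in the plane of the triangle.

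All but one of the entries of $\mathbf{Yu}_1$ coincide, so $T(\mathbf{Yu}_1)=ma_m^2/(m-1)=o(1)$. After an affine change, $\mathbf{Yu}_2$ consists of nearly equal numbers of $-1$ and $1$, together with one entry between them. By (1) and (2),
$$T(\mathbf{Yu}_2)=\Big(\frac1m\sum_i|c_i|\Big)^2+o(1)=\frac2\pi+o(1).$$
Both estimates are uniform over triangles, which gives a contradiction for large $m$. ∎
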